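# High-dimensional partial linear model with pervasive confounding: minimax rates for sparsity up to $\sqrt n/\log p$

Claude

*Autonomous unpublished manuscript*

## Abstract

A confounder such as age or body size can shift a large share of the biomarkers in a study. In the sparse partial linear model $y=x'\beta^0+g_0(z)+\varepsilon$, this effect is measured by a bound $\Lambda$ on the largest eigenvalue of $\mathbb E\,h(z)h(z)'$, where $h(z)=\mathbb E(x\mid z)$. The theory of partial linear trend filtering treats $\Lambda$ as a constant. We determine the minimax rates, up to constants, for all $1\le\Lambda\le p$. We assume that $g_0$ and the $h_j$ are bounded with $k$th derivatives of bounded variation, that $z$ has a density bounded above and below, that $x-h(z)$ is nondegenerate and conditionally sub-Gaussian, that the noise is standard Gaussian, and that $p\ge n$ and $s\log p\le\sqrt n$. The rate for $g_0$ is the univariate rate $n^{-(2k+2)/(2k+3)}$ plus a term that does not involve $p$. This term is $(s^2\Lambda^{2k+2})^{1/(2k+3)}/n$ for $\Lambda\le s^2$ and $s^2\log(e\Lambda/s^2)/n$ otherwise. The same term is added to the oracle rate $s\log p/n$ for predicting $x'\beta^0$. For $p\ge n^2$, partial linear trend filtering with any deterministic positive tuning has worst-case error at least of order $\min(\Lambda,s)\,s\log p/n$, which can exceed both minimax rates by a power of $n$.

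## 1 Introduction

Metabolomic studies relate an outcome to hundreds or thousands of metabolites while adjusting for a variable such as age or body mass index. The adjustment is needed because this variable affects the metabolites as well as the outcome. Even when few metabolites matter for the outcome, many of them may vary with age.

A standard model for such data is
$$
y=x'\beta^0+g_0(z)+\varepsilon, \tag{1}
$$
where $\beta^0\in\mathbb R^p$ has at most $s$ nonzero entries, $z\in[0,1]$, and $g_0$ is unknown. Given $n$ independent observations, Lee, Loftfield, Hong and Weng (2024) fit (1) by partial linear trend filtering (PLTF):
$$
\min_{\beta\in\mathbb R^p,\ g\in\mathcal H_n^k}\ \tfrac12\|\mathbf y-X\beta-g(\mathbf z)\|_n^2+\lambda\|\beta\|_1+\gamma\,\mathrm{TV}(g^{(k)}). \tag{2}
$$
Here $\mathcal H_n^k$ is the $n$-dimensional falling factorial space of degree $k$, and the last penalty vanishes exactly on polynomials of degree at most $k$. Write $r_n=n^{-(2k+2)/(2k+3)}$. They prove squared error bounds of order $r_n+s\log p/n$ for $g_0$, and of order $s\log p/n$ for $\beta^0$ and $x'\beta^0$. The latter is the rate of an oracle who knows $g_0$.

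These results treat the largest eigenvalue of $\mathbb E\,h(z)h(z)'$ as a constant, where $h(z)=\mathbb E(x\mid z)$. So do the smoothing spline results of Müller and van de Geer (2015) and Yu, Levine and Cheng (2019). However, if $m$ covariates share a trend of unit size in $z$, the eigenvalue is at least $m$. We call the confounding *pervasive* when the bound $\Lambda$ on this eigenvalue diverges.

Several lines of work bear on this situation. Differencing gives estimators of $\beta^0$ that avoid fitting $g_0$ (Yatchew, 1997; Han, Ren and Zhu, 2017). Gregory, Mammen and Wahl (2016) use debiasing to obtain oracle behavior for one component of a sparse additive model, under an angle condition and approximate sparsity of certain projections. For a single linear functional of a sparse vector, sharp results exist in the sequence model (Cai and Low, 2004; Collier, Comminges and Tsybakov, 2017) and for inference in regression (Cai and Guo, 2017; Xie and Huang, 2026). These are relevant because $g_0=\mathbb E(y\mid z)-h'\beta^0$. The functional $h'\beta^0$, however, takes values in a function space and has unknown loadings. We are not aware of a minimax rate for it.

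In this paper, we show that the cost of confounding is
$$
R_n(\Lambda)=
\begin{cases}
\dfrac{s^{\frac{2}{2k+3}}\,\Lambda^{\frac{2k+2}{2k+3}}}{n}, & 1\le\Lambda\le s^2,\\[2ex]
\dfrac{s^2}{n}\log\dfrac{e\Lambda}{s^2}, & s^2<\Lambda\le p.
\end{cases} \tag{3}
$$
Our conditions, given in Section 2.2, include bounded variation smoothness of $g_0$ and $h$, conditionally sub-Gaussian residuals $x-h(z)$, Gaussian noise, $p\ge n$ and $s\log p\le\sqrt n$. Under them, the minimax rate is $r_n+R_n(\Lambda)$ for $g_0$ and $s\log p/n+R_n(\Lambda)$ for $x'\beta^0$. The lower bounds hold for a known Gaussian design, while the matching estimator knows neither $h$ nor the residual covariance.

The second line of (3) is the rate of Collier et al. (2017) for a sum of $\Lambda$ sparse means. The first line is new. It combines sparsity, smoothness and confounding multiplicatively, with no logarithmic factor.

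We also prove that, for $p\ge n^2$ and any deterministic $\lambda,\gamma>0$, the worst-case error of PLTF is at least of order $\min(\Lambda,s)\,s\log p/n$. For bounded $\Lambda$, the bound of Lee et al. for $g_0$ is therefore sharp for their estimator. It is not the minimax rate on our class when $s\log p/n\gg r_n$.

Section 2 presents the estimator and the theorems. Section 3 compares the rates in an example, and Section 4 lists what remains open. The proofs are in the appendices.

### 1.1 Notations

For vectors, $\|\cdot\|_q$ is the $\ell_q$ norm, and $\|v\|_n^2=\|v\|_2^2/n$. For matrices, $\|\cdot\|_2$ is the spectral norm and $\|\cdot\|_{\max}$ is the largest absolute entry. For functions, $\|\cdot\|$ is the $L_2$ norm under the covariate distribution, and $\|\cdot\|_{L_2}$ is the norm under Lebesgue measure on $[0,1]$. The positive constants $c,C$ may change between lines. They depend only on the fixed constants in Section 2.2 and on the fixed integer $q$ below, and never on $n,p,s,\Lambda$. The symbols $\lesssim$ and $\asymp$ hide such constants. Throughout,
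$$
d=s\log p,\qquad \omega=\Lambda/s^2 .
$$

## 2 Estimation under pervasive confounding

### 2.1 Problem setting and the proposed method

Let $\tilde x=x-h(z)$ and
$$
\mathcal V=\{g:[0,1]\to\mathbb R:\ \|g\|_\infty\le L,\ \mathrm{TV}(g^{(k)})\le L\}.
$$
We suppose that $g_0$ and all $h_j$ belong to $\mathcal V$, and that the density of $z$ is at least $\ell_z$. The estimator uses $s$, $\Lambda$ and the constants of Section 2.2. It also involves a fixed integer $q\ge3$ and sufficiently large constants $C_0,C_1,C_2$.

Let $\{\phi_\mu\}$ be the orthonormal basis of piecewise polynomial wavelets of Alpert (1993). At level $l\ge0$, each dyadic interval $I$ of length $2^{-l}$ supports $k+1$ basis functions, all orthogonal to polynomials of degree at most $k$. We include the first $k+1$ Legendre polynomials in level $0$, and write $|\mu|$ for the level of $\mu$. On $I$, a function $g$ is within $2^{-lk}\mathrm{TV}(g^{(k)};I)$ of a Taylor polynomial. Hence
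$$
\sum_{|\mu|=l}\Big|\int g\phi_\mu\Big|\le C2^{-l(k+1/2)},\qquad g\in\mathcal V. \tag{4}
$$

Discard at most three observations and split the rest into two halves of size $2N$. Within each half, sort by $z$, form $N$ disjoint pairs of neighbors, and divide each pair's difference by $\sqrt2$. Each half then gives a linear model
$$
\mathbf y^*=W\beta^0+e+\varepsilon^*, \tag{5}
$$
where $W$, $e$ and $\varepsilon^*$ contain the differences of $x$, $g_0(z)$ and $\varepsilon$.

**Step 1: pilot estimates.** On the first half, fit the lasso to (5), with penalty a sufficiently large multiple of $\sqrt{\log p/n}$. Keep its $s$ largest entries in absolute value and call the result $\tilde\beta$. Its error $\delta=\beta^0-\tilde\beta$ is $2s$-sparse.

On the same half, regress each $x_j$ on $z$ by least squares over $\mathcal V$, obtaining $\tilde h_j$. Let $\hat h$ minimize $\max_j\|\hat h_j-\tilde h_j\|_{L_2}$ subject to $\hat h\in\mathcal V^p$ and $\lambda_{\max}(\int\hat h\hat h')\le\Lambda/\ell_z$.

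**Step 2: plug-in estimate.** On the second half, regress $y-x'\tilde\beta$ on $z$ by least squares over $2\mathcal V$. The result $\hat f$ estimates $f_0=g_0+h'\delta$. To remove the bias $h'\delta$, we estimate
$$
\Delta=\hat h'\delta=\sum_\mu\theta_\mu\phi_\mu,\qquad \theta_\mu=a_\mu'\delta,\qquad a_\mu=\int\hat h\,\phi_\mu\in\mathbb R^p .
$$
The constraints on $\hat h$ and (4) give
$$
\|a_\mu\|_2^2\le\Lambda/\ell_z,\qquad \max_j\sum_{|\mu|=l}|a_{\mu j}|\le C2^{-l(k+1/2)}. \tag{6}
$$

**Step 3: debiased coordinates.** For each $\mu$ with $2^{|\mu|}\le n$, let
$$
S_\mu=\{j:|a_{\mu j}|>\kappa\},\qquad \kappa=\frac{\min(1,\sqrt\omega)}{\sqrt{\ell_z}\,\log p}.
$$
By (6), $|S_\mu|\le d^2\max(1,\omega)$. Divide $S_\mu$ into blocks of size at most $d^2$, using one block if $\omega\le1$ and at most $3\omega$ blocks otherwise.

Consider a block $S$, and let $a$ be the restriction of $a_\mu$ to $S$. Take $W$ and $\mathbf y^*$ from the second half, and let $I_S$ consist of the rows of $I_p$ indexed by $S$. Choose the $|S|\times N$ matrix $M$ of least Frobenius norm such that $E=MW-I_S$ satisfies
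$$
\|M\|_2\le\frac{C_1}{\sqrt n},\qquad \|E\|_{\max}\le C_1\sqrt{\frac{\log p}{n}},\qquad \|E'a\|_\infty\le C_1\|a\|_2\sqrt{\frac{\log p}{n}}, \tag{7}
$$
$$
\|Ev\|_{2q}\le C_1d^{-1/2}\|v\|_2\quad\text{for all $2s$-sparse }v. \tag{8}
$$
Set $M=0$ if no such matrix exists. With $\nu=C_2/\sqrt n$, draw $\zeta\sim\mathcal N(0,\nu^2I-MM')$ and put
$$
(w_{\mu j})_{j\in S}=M(\mathbf y^*-W\tilde\beta)+\zeta. \tag{9}
$$
This is a blockwise form of the debiasing of Zhang and Zhang (2014) and Javanmard and Montanari (2014). Adding $\zeta$ makes the noise coordinates within a block independent.

**Step 4: two rounds of thresholding.** For $\tau\ge2$, define
$$
\eta_\tau(t)=t\,1\{|t|>\tau\}-Q_\tau(t)\,1\{|t|\le1\}.
$$
Here $Q_\tau$ is the polynomial of degree less than $q$ for which $\mathbb E[\xi^i\eta_\tau(\xi)]=0$ for $0\le i<q$, with $\xi\sim\mathcal N(0,1)$. At level $l$, set
$$
\omega_l=\omega2^{l(2k+3)},\qquad \tau_l^2=8\log(e+\omega_l),
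$$
$$
U_\mu=\sum_{j\in S_\mu}a_{\mu j}w_{\mu j},\qquad V_\mu=\nu\sum_{j\in S_\mu}a_{\mu j}\,\eta_{\tau_l}(w_{\mu j}/\nu).
$$
If $\omega>1$, let $\hat\theta_\mu=V_\mu$. If $\omega\le1$, let $\hat\theta_\mu$ be the point closest to $V_\mu$ in the interval with center $U_\mu$ and half-width $(\tau_l+1)\nu\|a_\mu\|_2$. With $\hat\Delta=\sum_{2^{|\mu|}\le n}\hat\theta_\mu\phi_\mu$, the final estimates are
$$
\hat g=\hat f-\hat\Delta,\qquad \hat\beta=\tilde\beta+\hat\delta,\qquad \hat\delta\in\arg\min_{v\in\mathcal B}\|\hat h'v-\hat\Delta\|_{L_2}, \tag{10}
$$
where $\mathcal B=\{v:\|v\|_2\le C_0\sqrt{d/n},\ \|v\|_1\le C_0\sqrt{2sd/n}\}$.

The first round exploits the sparsity of $\delta$. When $\omega\le1$, its threshold is of constant order at the critical resolution, which is how $\log p$ is avoided. Many null coordinates survive so low a threshold, and their remaining biases could accumulate. The correction $Q_\tau$ prevents this. It is a higher-order version of the divergence-free condition of Ma and Ping (2017). The second round is level-dependent wavelet shrinkage (Donoho and Johnstone, 1998) toward $V_\mu$, and it handles the spatial inhomogeneity that $\mathcal V$ allows.

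### 2.2 Theoretical properties

Fix an integer $k\ge0$ and constants $L\ge1$, $K_x\ge2$, $0<\Lambda_{\min}\le1$ and $0<\ell_z\le1\le u_z$.

**Condition A.** The variable $z$ has a density on $[0,1]$ with values in $[\ell_z,u_z]$.

**Condition B.** For every unit vector $v$, $\mathbb E[\exp\{(v'\tilde x)^2/K_x^2\}\mid z]\le2$ almost surely. Moreover, $\Sigma=\mathbb E\tilde x\tilde x'$ has smallest eigenvalue at least $\Lambda_{\min}$.

**Condition C.** The functions $g_0,h_1,\dots,h_p$ belong to $\mathcal V$, and $\beta^0$ is $s$-sparse.

**Condition D.** $\lambda_{\max}(\mathbb E\,h(z)h(z)')\le\Lambda$.

**Condition E.** The noise is $\mathcal N(0,1)$ and independent of $(x,z)$.

**Condition F.** $p\ge n$, $s\ge1$, $s\log p\le\sqrt n$ and $1\le\Lambda\le p$.

Let $\mathcal P(\Lambda)$ be the class of distributions satisfying Conditions A–E. Each member satisfies Conditions 1–5 of Lee et al. (2024) with $\Lambda_{\max}=\Lambda$, so our lower bounds also apply to their setting. Our class is smaller than theirs. It bounds $g_0$ and the density of $z$, asks for conditional sub-Gaussianity of the vector $\tilde x$, and has Gaussian noise. For polynomially growing $p$, the largest sparsity allowed by Condition F is smaller than that in their Condition 6 by at most a factor $\sqrt{\log p}$. Condition C already bounds the eigenvalue by $L^2p$, so the range of $\Lambda$ is complete up to a constant.

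We begin with the lower bounds.

**Theorem 1.** *Assume Condition F. There are constants $c,n_0>0$ such that, for $n\ge n_0$ and all possibly randomized estimators $\hat g$ and $\hat\beta$,*
$$
\sup_{P\in\mathcal P(\Lambda)}P\Big(\|\hat g-g_0\|^2\ge c\{r_n+R_n(\Lambda)\}\Big)\ge\frac14,
$$
$$
\sup_{P\in\mathcal P(\Lambda)}P\Big(\|x'(\hat\beta-\beta^0)\|^2\ge c\Big\{\frac{s\log p}{n}+R_n(\Lambda)\Big\}\Big)\ge\frac14 .
$$

For $\Lambda\le s^2$, the hard example has $K\asymp(s^2/\Lambda)^{1/(2k+3)}$ groups of covariates. Each group responds to $z$ on its own interval of length $1/K$, and each interval contributes an error of order $\Lambda/n$. The next theorem shows that no harder example exists in the class.

**Theorem 2.** *Assume Conditions A–F. There are constants $C,n_0>0$ such that, for $n\ge n_0$ and $t\ge1$, the estimators in (10) satisfy*
$$
\|\hat g-g_0\|^2\le C\{r_n+tR_n(\Lambda)\},
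$$
$$
\|x'(\hat\beta-\beta^0)\|^2\le C\Big\{\frac{s\log p}{n}+tR_n(\Lambda)\Big\},\qquad \|\hat\beta-\beta^0\|_2^2\le C\,\frac{s\log p}{n}
$$
*with probability at least $1-1/t-C/n$.*

*Suppose instead of Condition E that the noise is centered, independent of $(x,z)$, and has sub-Gaussian norm at most a fixed constant. Then the version of (10) with $\zeta=0$ and $V_\mu=0$ satisfies the same bounds with $R_n(\Lambda)$ multiplied by $\log p$.*

Together, the theorems give the minimax rates in probability. They also locate the limits of two oracle properties. For $\Lambda\le s^2$:

- The univariate rate $r_n$ is attainable for $g_0$ if and only if $s^2\Lambda^{2k+2}\lesssim n$.
- The rate $s\log p/n$ is attainable for $x'\beta^0$ if and only if $\Lambda^{2k+2}\lesssim s^{2k+1}(\log p)^{2k+3}$.

The second limit is a cost of not knowing $g_0$. If $g_0$ is known, best subset selection has in-sample error $O(s\log p/n)$ for any design (Raskutti, Wainwright and Yu, 2011). By Bernstein's inequality, with high probability all $2s$-sparse $v$ satisfy
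$$
\big|\|Xv\|_n^2-\|x'v\|^2\big|\le Cs\sqrt{\log p/n}\,\|v\|_2^2\le\tfrac12\|x'v\|^2 .
$$
The oracle therefore keeps the rate $s\log p/n$ for every $\Lambda$.

We next turn to the estimator (2).

**Theorem 3.** *Assume Condition F and $p\ge n^2$. There are constants $c,n_0>0$ with the following property. For $n\ge n_0$ and any deterministic $\lambda,\gamma>0$, there is $P\in\mathcal P(\Lambda)$ under which the solution $(\hat\beta_{\rm TF},\hat g_{\rm TF})$ of (2) is almost surely unique and*
$$
\min\big\{\|\hat g_{\rm TF}-g_0\|^2,\ \|x'(\hat\beta_{\rm TF}-\beta^0)\|^2\big\}\ge c\min(\Lambda,s)\,\frac{s\log p}{n}
$$
*with probability at least $1/3$.*

Thus PLTF loses the oracle prediction rate as soon as $\min(\Lambda,s)\to\infty$. For bounded $\Lambda$, no deterministic tuning removes the term $s\log p/n$ from Theorem 2.1 of Lee et al. (2024).

Lee et al. describe that term as nearly minimax, relying on the lower bound $s\log(p/s)/n$ for the nonparametric part in Theorem 2.2 of Yu et al. (2019). By Theorem 2, this lower bound fails on $\mathcal P(\Lambda)$ when $\Lambda$ is bounded and $s\log p/n\gg r_n$, since then $R_n(\Lambda)\lesssim r_n$. In the arXiv version of the proof by Yu et al., the hypotheses differ only in the nonparametric part. Such hypotheses cannot give more than the rate with $\beta^0$ known. The upper bounds in both papers are unaffected.

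### 2.3 Computational details

Each optimization problem in Section 2.1 is convex, but (8) ranges over exponentially many supports. This constraint is redundant over most of our sparsity range. Indeed, (7) implies
$$
\|Ev\|_{2q}\le |S|^{1/(2q)}\|E\|_{\max}\|v\|_1\le C_1d^{1/q}\sqrt{2d/n}\,\|v\|_2
$$
for $2s$-sparse $v$, and this gives (8) whenever $2d^{2+2/q}\le n$. So if $s\log p\le n^{1/2-\epsilon}$ for a fixed $\epsilon>0$, we can take $q\ge\max(3,1/\epsilon)$. For large $n$, each $M$ then solves a semidefinite program of polynomial size. The estimator is designed to establish the rate, and we have not studied it numerically.

## 3 An illustration of the rates

Take $k=0$, $s\asymp n^{2/5}$ and $p=n^2$. Theorems 1–3 give the following orders of squared error.

| $\Lambda$ | Minimax rate for $g_0$ | Minimax rate for $x'\beta^0$ | Lower bound for PLTF, both losses |
|---|---|---|---|
| $1$ | $n^{-2/3}$ | $n^{-3/5}\log n$ | $n^{-3/5}\log n$ |
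| $n^{1/5}$ | $n^{-3/5}$ | $n^{-3/5}\log n$ | $n^{-2/5}\log n$ |
| $n^{2/5}$ | $n^{-7/15}$ | $n^{-7/15}$ | $n^{-1/5}\log n$ |
| $n^{4/5}$ | $n^{-1/5}$ | $n^{-1/5}$ | $n^{-1/5}\log n$ |
| $n$ | $n^{-1/5}\log n$ | $n^{-1/5}\log n$ | $n^{-1/5}\log n$ |

The lower bound for PLTF reaches its largest value at $\Lambda\asymp s$. The minimax rate comes within a logarithm of that value only when $\Lambda$ reaches the order $s^2$.

## 4 Discussion

Under Conditions A–F, the linear covariates affect the estimation of $g_0$ only through $s$ and $\Lambda$. Their number $p$ does not enter the rate. Penalized least squares pays more, because the shrinkage biases of the active coefficients can share a sign and pass into $\hat g$ through $h$.

Several questions remain. We have not determined the rate for $s\log p\gg\sqrt n$, where the debiasing remainder can exceed the noise. Our upper bound does not cover designs that are only marginally sub-Gaussian, or functions $h_j$ without smoothness, both of which Theorem 2.1 of Lee et al. allows. For non-Gaussian noise, our bounds differ by at most a factor $\log p$. Finally, the estimator is not adaptive to $s$ and $\Lambda$, and Theorem 3 does not address data-driven tuning.

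## Appendix A Proof of Theorem 1

### A.1 Roadmap of the proof

The terms $r_n$ and $s\log p/n$ are classical (Theorem D.4), and a maximum of two terms is at least half their sum. It therefore suffices to prove the lower bound $cR_n(\Lambda)$ for both losses. We place a sparse testing problem on each of $K$ intervals and combine them by Assouad's argument. The prior for one interval follows Collier et al. (2017), and the chi-square calculation follows Ingster, Tsybakov and Verzelen (2010).

### A.2 An important lemma

**Lemma A.1.** *Let $1\le s_0\le s$, $s_0\le m\le p$ and $\alpha^2=\log(1+m/s_0^2)/(20n)$. Consider $n$ observations of $(y,\tilde x)$, where $y=\tilde x'v+\varepsilon$ with independent $\tilde x\sim\mathcal N(0,I_m)$ and $\varepsilon\sim\mathcal N(0,1)$. Let $P_0$ be their law for $v=0$. Let $P_1$ be their law when $v$ equals $\alpha$ on a uniformly random set of size $s_0$ and zero elsewhere. Under Condition F, the total variation distance between $P_0$ and $P_1$ is at most $1/4$.*

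*Proof.* Let $v,\bar v$ be independent draws from the prior. By Condition F, $\|v\|_2^2=s_0\alpha^2\le1/(10\sqrt n)$. Integrating the product of likelihood ratios first over $y$ and then over $\tilde x$ gives
$$
1+\chi^2(P_1,P_0)=\mathbb E\big\{(1-v'\bar v)^2-\|v\|_2^4\big\}^{-n/2}\le\mathbb E\exp\big(2nv'\bar v+n\|v\|_2^4\big).
$$
Here we used $(1-t)^{-1/2}\le e^t$ for $0\le t\le1/2$.

We have $v'\bar v=\alpha^2J$, where the overlap $J$ of the supports is hypergeometric. Its moment generating function is at most that of $\mathrm{Bin}(s_0,s_0/m)$ (Hoeffding, 1963, Theorem 4). Therefore
$$
1+\chi^2(P_1,P_0)\le e^{0.01}\exp\Big[\frac{s_0^2}{m}\big\{(1+m/s_0^2)^{1/10}-1\big\}\Big]\le e^{0.11}.
$$
The distance is at most $\frac12\sqrt{e^{0.11}-1}<1/4$. ∎

### A.3 Completion of the proof

If $\omega\le1$, take
$$
K=\lceil\omega^{-1/(2k+3)}\rceil,\qquad s_0=\lfloor s/K\rfloor,\qquad m=s_0^2 .
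$$
Then $K\le\lceil s^{2/3}\rceil\le s$, so $s_0\ge s/(2K)$. If $\omega>1$, take $K=1$, $s_0=s$ and $m=\lfloor\Lambda\rfloor$. In both cases,
$$
Km\le p,\qquad mK^{-(2k+1)}\le\Lambda. \tag{11}
$$

Fix a nonzero smooth function $\psi$ supported in $(0,1)$, with $\|\psi\|_\infty\le1$ and $\int|\psi^{(k+1)}|\le1$. The functions $\psi_i(z)=K^{-k}\psi(Kz-i+1)$, $1\le i\le K$, belong to $\mathcal V$. They have disjoint supports and squared norms $\|\psi\|_{L_2}^2K^{-(2k+1)}$.

Choose disjoint groups $G_1,\dots,G_K$ of $m$ coordinates each. Put $h_j=\psi_i$ for $j\in G_i$, and $h_j=0$ for the other coordinates. Let $z$ be uniform and let $\tilde x\sim\mathcal N(0,I_p)$ be independent of $z$. The matrix $\mathbb Ehh'$ is block diagonal, and its largest eigenvalue is $m\|\psi_1\|^2\le\Lambda$ by (11).

Draw independent fair bits $\sigma_1,\dots,\sigma_K$. On $G_i$, let $\beta^0$ be zero if $\sigma_i=0$, and an independent draw from the prior of Lemma A.1 if $\sigma_i=1$. Set the remaining coefficients to zero and put
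$$
g_0=-h'\beta^0=-s_0\alpha\sum_{i=1}^K\sigma_i\psi_i .
$$
The vector $\beta^0$ is $s$-sparse with $\|\beta^0\|_1\le s\alpha\le1$, so $g_0\in\mathcal V$. Every resulting distribution belongs to $\mathcal P(\Lambda)$ and satisfies $y=\tilde x'\beta^0+\varepsilon$.

Since $h$ is fixed, observing $(y,x,z)$ is equivalent to observing $(y,\tilde x,z)$. Given the coefficients outside $G_i$, we can subtract their contribution from $y$. Testing $\sigma_i$ then becomes the problem of Lemma A.1. Every estimator of $\sigma_i$ therefore errs with probability at least $3/8$. The number $H$ of wrongly estimated bits satisfies $\mathbb EH\ge3K/8$ and $H\le K$, so $P(H\ge K/8)\ge2/7$.

Given $\hat g$, estimate $\sigma_i$ by the value $\hat\sigma_i\in\{0,1\}$ for which $-s_0\alpha\hat\sigma_i\psi_i$ is closer to $\hat g$ in $L_2$ on the $i$th interval. On the event $H\ge K/8$,
$$
\|\hat g-g_0\|^2\ge\frac H4s_0^2\alpha^2\|\psi_1\|^2\ge c\,\frac{s^2}{n}K^{-(2k+2)}\log\Big(1+\frac m{s_0^2}\Big)\ge cR_n(\Lambda).
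$$
This proves the bound for $g_0$. For prediction, apply it to $\hat g=-h'\hat\beta$ and use $\|x'(\hat\beta-\beta^0)\|\ge\|h'(\hat\beta-\beta^0)\|$. ∎

## Appendix B Proof of Theorem 2

### B.1 Roadmap of the proof

Lemmas B.1 and B.2 control the differenced data and the estimates of Steps 1 and 2. Lemma B.3 shows that each block in Step 3 is a Gaussian sequence model with a controlled bias. Lemma B.4 shows that $\eta_\tau$ responds to this bias only at order $q$. We then bound the error of $\hat\Delta$ level by level. By Condition A, $\|\cdot\|$ and $\|\cdot\|_{L_2}$ are equivalent for functions of $z$.

### B.2 Important lemmas

In either half of the sample, write $W=\tilde W+D$, where $\tilde W$ and $D$ contain the differences of $\tilde x$ and $h(z)$. Let $\hat\Sigma=\tilde W'\tilde W/N$.

**Lemma B.1.** *The vector $e$ and every column of $D$ have Euclidean norm at most $C$. For fixed $u,v\in\mathbb R^p$ and $t>0$, with probability at least $1-4e^{-t}$,*
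$$
|u'(\hat\Sigma-\Sigma)v|\le C\|u\|_2\|v\|_2\big(\sqrt{t/n}+t/n\big). \tag{12}
$$

*Proof.* Every $g\in\mathcal V$ has $\mathrm{TV}(g)\le C$. This is immediate for $k=0$. For $k\ge1$, write $g$ as a Taylor polynomial of degree $k$ plus a remainder that, together with its derivative, is bounded by $L$. The polynomial is then bounded by $2L$, so its derivative is bounded as well. Since the pairs occupy disjoint intervals, $e$ and the columns of $D$ have $\ell_1$ norm at most $C$.

Given the $z_i$, the rows of $\tilde W$ are independent, centered and sub-Gaussian with constant $C$. The conditional mean of $u'\hat\Sigma v$ is
$$
\frac1{2N}\sum_{i=1}^{2N}u'\,\mathbb E(\tilde x\tilde x'\mid z=z_i)\,v .
$$
Bernstein's inequality controls the deviation from this conditional mean. The mean is itself an average of independent variables bounded by $C\|u\|_2\|v\|_2$, with expectation $u'\Sigma v$. Hoeffding's inequality completes the proof. ∎

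**Lemma B.2.** *With probability at least $1-C/n$,*
$$
\delta\in\mathcal B,\qquad \max_j\|\hat h_j-h_j\|^2\le C\Big(r_n+\frac{\log p}{n}\Big),\qquad \|\hat f-f_0\|^2\le Cr_n .
$$
*The first two statements concern only the first half of the sample.*

*Proof.* By Lemma B.1 and union bounds, with probability at least $1-C/p$,
$$
\|W'W/N-\Sigma\|_{\max}+\|W'(e+\varepsilon^*)/N\|_\infty\le C\sqrt{\log p/n}.
$$
Take the lasso penalty $\lambda_0$ to be twice the right side, with loss $\|\mathbf y^*-W\beta\|_2^2/(2N)$. The basic inequality shows that the lasso error $v$ satisfies $\|v\|_1\le4\sqrt s\|v\|_2$ and $\|Wv\|_2^2/N\le3\lambda_0\sqrt s\|v\|_2$. On the other hand,
$$
\|Wv\|_2^2/N\ge\big(\Lambda_{\min}-Cs\sqrt{\log p/n}\big)\|v\|_2^2\ge\tfrac12\Lambda_{\min}\|v\|_2^2
$$
for large $n$, because $s\sqrt{\log p/n}\le(\log n)^{-1/2}$. Hence $\|v\|_2\le C\sqrt{d/n}$. Keeping the $s$ largest entries at most doubles this error. As $\delta$ is $2s$-sparse, $\delta\in\mathcal B$ for a suitable $C_0$.

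Theorem D.2 with $t=2\log p$ bounds all the errors $\|\tilde h_j-h_j\|$ simultaneously. The true $h$ satisfies the constraints defining $\hat h$, so
$$
\max_j\|\hat h_j-h_j\|_{L_2}\le2\max_j\|\tilde h_j-h_j\|_{L_2}.
$$
Finally, $\delta\in\mathcal B$ implies $\|\delta\|_1^2\le C/\log p\le1$, so $f_0\in2\mathcal V$. Given the first half, Step 2 has responses $f_0(z)+\tilde x'\delta+\varepsilon$. Apply Theorem D.2 with $t=\log n$. ∎

**Lemma B.3.** *With probability at least $1-C/n$, the constraints (7) and (8) are feasible for all blocks. Suppose this holds and $\delta\in\mathcal B$. Then, given the first half and all covariates, each vector in (9) has the form*
$$
\delta_S+\nu(b+\xi),\qquad \xi\sim\mathcal N(0,I),
$$
*where $b$ is fixed, $\|b\|_{2q}\le1$ and $|a'b|\le\|a\|_2$.*

*Proof.* Condition on the first half, which fixes all the pairs $(S,a)$. There are at most $Cnp\le Cp^2$ of them. Let $\Omega=\Sigma^{-1}$, so that $\|\Omega\|_2\le C$. For a given pair, consider the candidate $M=I_S\Omega\tilde W'/N$, for which
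$$
E=E_0+MD,\qquad E_0=I_S\Omega(\hat\Sigma-\Sigma).
$$
We show that it is feasible outside an event of probability $Cp^{-10}$.

We have $MM'=I_S\Omega\hat\Sigma\Omega I_S'/N$ and $|S|\le d^2\le n$. Applying (12) with $t=Cn$ on a net of the unit sphere of $\mathbb R^S$ gives $\|M\|_2\le C/\sqrt n$. Every column of $MD$ then has Euclidean norm at most $C/\sqrt n$. Applying (12) with $t=C\log p$ to the entries of $E_0$ and $E_0'a$ gives the rest of (7).

For (8), let $s_1=\lceil d^{2/3}\rceil$. Take nets for the $s_1$-sparse unit vectors in $\mathbb R^S$ and the $2s$-sparse unit vectors in $\mathbb R^p$, support by support. The logarithm of the number of pairs of net points is at most
$$
s_1\log(9d^2)+2s\log(9p)\le Cd .
$$
By (12) with $t=Cd$, for every $2s$-sparse unit vector $v$, the $s_1$ largest entries of $E_0v$ have Euclidean norm at most $B=C\sqrt{d/n}$. Each remaining entry is at most $B/\sqrt{s_1}$ in absolute value. Since $q\ge3$,
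$$
\|E_0v\|_{2q}^6\le\|E_0v\|_6^6\le B^6(1+d^2/s_1^3)\le2B^6 .
$$
Also $\|MDv\|_2\le C\sqrt{s/n}$. As $\sqrt{d/n}\le d^{-1/2}$, this proves (8). A union bound over the blocks gives the first assertion.

Now take the selected $M$, which does not depend on the noise in the second half. The vector in (9) equals $\delta_S+\nu b+M\varepsilon^*+\zeta$, where $\nu b=E\delta+Me$. The last two terms sum to an $\mathcal N(0,\nu^2I)$ vector. By (7), (8) and $\delta\in\mathcal B$,
$$
\|\nu b\|_{2q}\le\frac C{\sqrt n},\qquad |\nu a'b|\le\|E'a\|_\infty\|\delta\|_1+\|a\|_2\|Me\|_2\le C\|a\|_2\Big(\frac dn+\frac1{\sqrt n}\Big).
$$
Since $d\le\sqrt n$, a sufficiently large $C_2\ge C_1$ gives the claim. ∎

**Lemma B.4.** *For $\tau\ge2$, we have $\sup_t|\eta_\tau(t)-t|\le C\tau$. For $|b|\le1$ and $\xi\sim\mathcal N(0,1)$,*
$$
\mathbb E\,\eta_\tau(b+\xi)^2\le Ce^{-\tau^2/4},\qquad |\mathbb E\,\eta_\tau(b+\xi)|\le C|b|^qe^{-\tau^2/4}.
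$$

*Proof.* The coefficients of $Q_\tau$ solve a linear system with the fixed positive definite matrix $(\mathbb E\,\xi^{i+j}1\{|\xi|\le1\})_{0\le i,j<q}$. The right side has entries $\mathbb E\,\xi^{i+1}1\{|\xi|>\tau\}=O(e^{-\tau^2/4})$. Thus $Q_\tau$ exists and is bounded by $Ce^{-\tau^2/4}$ on $[-1,1]$, which gives the first assertion.

The likelihood ratio of $\mathcal N(b,1)$ to $\mathcal N(0,1)$ is $e^{b\xi-b^2/2}\le e^{|\xi|}$. Hence
$$
\mathbb E\,\eta_\tau(b+\xi)^2\le\mathbb E\big[\eta_\tau(\xi)^2e^{|\xi|}\big]\le Ce^{-\tau^2/4}.
$$
By the orthogonality defining $Q_\tau$, we may subtract from $e^{b\xi}$ its Taylor polynomial of degree $q-1$. Therefore
$$
|\mathbb E\,\eta_\tau(b+\xi)|\le|b|^q\,\mathbb E\big[|\eta_\tau(\xi)|\,|\xi|^qe^{|\xi|}\big]\le C|b|^qe^{-\tau^2/4}. \qquad ∎
$$

### B.3 Completion of the proof

Condition on the first half and all covariates, on the event that $\delta\in\mathcal B$ and all blocks are feasible. Expectations below are conditional. We first show that
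$$
\mathbb E\|\hat\Delta-\Delta\|_{L_2}^2\le CR_n(\Lambda). \tag{13}
$$
By (6), the omitted levels $2^l>n$ contribute at most $C\|\delta\|_1^2/n\le C/n\le CR_n(\Lambda)$. Fix one of the remaining levels $l$.

*Small loadings.* Let $\bar\theta_\mu=\sum_{j\in S_\mu}a_{\mu j}\delta_j$. Each $|\theta_\mu-\bar\theta_\mu|$ is at most $\kappa\|\delta\|_1$. By (6), their sum over the level is at most $C2^{-l(k+1/2)}\|\delta\|_1$. Since $\|\delta\|_1^2\le Cs^2\log p/n$,
$$
\sum_{|\mu|=l}(\theta_\mu-\bar\theta_\mu)^2\le C\frac{s^2}{n}\min\big\{\omega2^l,\ \min(1,\sqrt\omega)\,2^{-l(k+1/2)}\big\}. \tag{14}
$$

*The first thresholding.* Write $V_\mu-\bar\theta_\mu=A_\mu+Z_\mu$, where $A_\mu$ collects the coordinates with $\delta_j\ne0$ and $Z_\mu$ collects the others. By Lemmas B.3 and B.4,
$$
|\nu\eta_{\tau_l}(w_{\mu j}/\nu)-\delta_j|\le\nu(C\tau_l+1+|\xi_j|).
$$
Minkowski's inequality, (6) and the sparsity of $\delta$ give
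$$
\sum_{|\mu|=l}(\mathbb EA_\mu^2)^{1/2}\le C\nu\tau_l\,s\,2^{-l(k+1/2)}. \tag{15}
$$

A block contributes $\nu\sum_{j\in S:\,\delta_j=0}a_j\eta_{\tau_l}(b_j+\xi_j)$ to $Z_\mu$. Its terms are independent, so its variance is at most $C\nu^2\|a\|_2^2e^{-\tau_l^2/4}$. Its mean is at most
$$
C\nu e^{-\tau_l^2/4}\sum_j|a_j||b_j|^q\le C\nu e^{-\tau_l^2/4}\|a\|_2\|b\|_{2q}^q\le C\nu e^{-\tau_l^2/4}\|a\|_2
$$
in absolute value. The Cauchy–Schwarz inequality across blocks now yields
$$
\mathbb EZ_\mu^2\le C\max(1,\omega)\,\frac\Lambda n\,(e+\omega_l)^{-2}. \tag{16}
$$

*The case $\omega>1$.* Here $\hat\theta_\mu=V_\mu$. The level has at most $C2^l$ indices and $\omega\Lambda=s^2\omega^2$. Thus (14)–(16) give
$$
\sum_{|\mu|=l}\mathbb E(\hat\theta_\mu-\theta_\mu)^2\le C\frac{s^2}{n}\tau_l^2\,2^{-l/2}.
$$
Since $\tau_l^2\le C\{\log(e\omega)+l\}$, summing over $l$ proves (13).

*The case $\omega\le1$.* Let $\Pi$ be the projection onto the interval in Step 4, and let $\rho\le C\tau_l\sqrt{\Lambda/n}$ be its half-width. Then
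$$
|\hat\theta_\mu-\bar\theta_\mu|\le|\Pi V_\mu-\Pi\bar\theta_\mu|+|\Pi\bar\theta_\mu-\bar\theta_\mu|\le\min(|A_\mu|,2\rho)+|Z_\mu|+(|U_\mu-\bar\theta_\mu|-\rho)_+ .
$$
There is a single block, so $U_\mu-\bar\theta_\mu=\nu a'b+\nu a'\xi$ with $|a'b|\le\|a_\mu\|_2$. The last term therefore has second moment at most $C(\Lambda/n)e^{-\tau_l^2/2}$.

For the first term, use $\min(|A_\mu|,2\rho)^2\le\min(4\rho^2,2\rho|A_\mu|)$ together with (15) and the identity
$$
\sqrt\Lambda\,s\,2^{-l(k+1/2)}=\Lambda2^l\omega_l^{-1/2}.
$$
Adding (14) and (16), we obtain
$$
\sum_{|\mu|=l}\mathbb E(\hat\theta_\mu-\theta_\mu)^2\le C\frac\Lambda n\,2^l\min(1,\omega_l^{-1/2})\log(e+\omega_l).
$$
Put $K=\omega^{-1/(2k+3)}$, so that $\omega_l=(2^l/K)^{2k+3}$. The bound is of order $\Lambda2^l/n$ when $2^l\le K$. When $2^l>K$, it is of order $(\Lambda K/n)(2^l/K)^{-(k+1/2)}\log(e2^l/K)$. The sum over $l$ is at most $C\Lambda K/n=CR_n(\Lambda)$, which proves (13).

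*The final estimates.* By Markov's inequality, outside an event of probability $1/t+C/n$, the conclusions of Lemma B.2 hold and $\|\hat\Delta-\Delta\|^2\le CtR_n(\Lambda)$. For every $v\in2\mathcal B$, Condition F then gives
$$
\|(\hat h-h)'v\|^2\le C\,\frac{s^2\log p}{n}\Big(r_n+\frac{\log p}n\Big)\le C\min\Big(r_n,\frac dn\Big). \tag{17}
$$
The bound for $\hat g$ follows from
$$
\hat g-g_0=(\hat f-f_0)+(h-\hat h)'\delta+(\Delta-\hat\Delta).
$$

Next, $v=\hat\beta-\beta^0=\hat\delta-\delta$ belongs to $2\mathcal B$, so $\|v\|_2^2\le Cd/n$. The definition of $\hat\delta$ gives $\|\hat h'v\|_{L_2}\le2\|\hat\Delta-\Delta\|_{L_2}$. Combining this with (17) and
$$
\|x'v\|^2=v'\Sigma v+\|h'v\|^2\le C\|v\|_2^2+\|h'v\|^2
$$
proves the prediction bound.

*Sub-Gaussian noise.* Lemmas B.1 and B.2, feasibility, and the bounds on $b$ did not use normality. With $V_\mu=0$, take $A_\mu=-\bar\theta_\mu$ and $Z_\mu=0$. By (6), the bound (15) holds with an extra factor $\sqrt{\log p}$. The random part of $U_\mu$ is $a'M\varepsilon^*$. For large $C_2$, it exceeds $u\nu\|a\|_2$ in absolute value with probability at most $2e^{-u^2/2}$. The argument above then gives (13) with an extra factor of at most $\log p$. ∎

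## Appendix C Proof of Theorem 3

### C.1 Roadmap of the proof

We take $h$ polynomial, so that it can be absorbed into $g$ at no cost in the penalty. The error of PLTF is then governed by the sum of the errors in the active coefficients. We show that this sum is large for every tuning. When $\lambda$ is small, the bias persists because the inactive covariates can fit any residual at a low $\ell_1$ cost. The bias of the lasso at large signals was studied by Bellec (2018).

Let $z$ be uniform, and let $\tilde x\sim\mathcal N(0,I_p)$ be independent of $z$. Take $g_0=0$, $S=\{1,\dots,s\}$ and $\beta^0=T1_S$, with $T>0$ chosen below. Let $\varphi=1$ if $k=0$, and $\varphi(z)=2z-1$ otherwise. Consider the two designs
$$
h=\pm t\varphi\,1_S,\qquad t^2=\min(1,\Lambda/s).
$$
Both distributions belong to $\mathcal P(\Lambda)$. We realize them with the same $\mathbf z$, $\tilde X$ and noise vector $\boldsymbol\varepsilon$. In the variables $v=\beta-\beta^0$ and $f=g+h'v\in\mathcal H_n^k$, problem (2) becomes, for either sign,
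$$
\min_{v,f}\ \tfrac12\|\boldsymbol\varepsilon-\tilde Xv-f(\mathbf z)\|_n^2+\lambda\|T1_S+v\|_1+\gamma\,\mathrm{TV}(f^{(k)}). \tag{18}
$$

After projecting out the polynomials, this is a lasso in $\mathbb R^{n-k-1}$ with $n-k-1$ linearly independent columns and $p$ independent Gaussian columns (Lee et al., 2024, proof of Proposition 2.1). These columns are almost surely in general position. The solution $(\hat v,\hat f)$ is therefore unique (Tibshirani, 2013, Lemma 3).

### C.2 An important lemma

**Lemma C.1.** *For $n\ge n_0$ and any $\lambda,\gamma>0$, there is $T$ such that $|1_S'\hat v|\ge cs\sqrt{\log p/n}$ with probability at least $2/3$.*

*Proof.* Write $v_S=u1_S/\sqrt s+v_\perp$, with $v_\perp$ orthogonal to $1_S$, and let $\xi=\tilde X1_S/\sqrt s$. For $w\in\mathbb R^n$, define
$$
\Gamma(w)=\inf_{v_\perp,\,v_{S^c},\,f}\Big\{\frac1{2\lambda}\|w-\tilde X_Sv_\perp-\tilde X_{S^c}v_{S^c}-f(\mathbf z)\|_n^2+\|v_{S^c}\|_1+\frac\gamma\lambda\mathrm{TV}(f^{(k)})\Big\}.
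$$
This finite convex function is independent of $(\boldsymbol\varepsilon,\xi)$. By Theorem D.3 and $p\ge n^2$, with probability tending to one, every $w$ equals $\tilde X_{S^c}v$ for some $v$ with $\|v\|_1\le\kappa_0\|w\|_2$, where $\kappa_0=C/\sqrt{\log p}$. On this event $\Gamma$ is $\kappa_0$-Lipschitz, whatever the values of $\lambda$ and $\gamma$.

Consider the linearized version of (18), in which $\|T1_S+v_S\|_1$ is replaced by $sT+\sqrt s\,u$. The coordinate $u$ of any minimizer of this version minimizes
$$
\Phi(u)=\Gamma(\boldsymbol\varepsilon-u\xi)+\sqrt s\,u .
$$
Let $u_0=\sqrt s/(4\kappa_0\sqrt n)$ and $w_0=\boldsymbol\varepsilon+u_0\xi$. Let $\pi$ be the subgradient of $\Gamma$ at $w_0$ of least norm, so that $\|\pi\|_2\le\kappa_0$. Gaussian conditioning gives
$$
\xi=\frac{u_0}{1+u_0^2}\,w_0+\bar\xi,
$$
where $\bar\xi\sim\mathcal N(0,I_n/(1+u_0^2))$ is independent of $(w_0,\Gamma)$.

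With probability tending to one, $\|w_0\|_2\le2\sqrt{n(1+u_0^2)}$. Also $\pi'\bar\xi<1/2$ with probability tending to one, since this variable is conditionally centered with variance at most $\kappa_0^2\to0$. On these events,
$$
\pi'\xi<2\kappa_0u_0\sqrt n+\tfrac12\le\sqrt s .
$$
So $\Phi$ has the positive subgradient $\sqrt s-\pi'\xi$ at $-u_0$. For $n\ge n_0$, with $n_0$ independent of the tuning, we conclude that with probability at least $9/10$,
$$
\Phi(u)>\Phi(-u_0)\quad\text{for all }u>-u_0. \tag{19}
$$

It remains to return to (18). Suppose its solution has $|\hat u|<u_0$. Compare it with $(v,f)=(0,0)$ and use $\|T1_S+\hat v_S\|_1\ge sT+\sqrt s\,\hat u$. This gives
$$
\tfrac12\|\boldsymbol\varepsilon-\tilde X\hat v-\hat f(\mathbf z)\|_n^2+\lambda\|\hat v_{S^c}\|_1+\gamma\,\mathrm{TV}(\hat f^{(k)})\le\tfrac12\|\boldsymbol\varepsilon\|_n^2+\lambda\sqrt s\,u_0 .
$$
The columns of $\tilde X_S$ are almost surely linearly independent modulo polynomials of degree at most $k$. The display therefore bounds $\|\hat v_S\|_\infty$ by a finite random variable $T_0$ that does not depend on $T$. Choose $T$ with $P(T_0\ge T)\le1/10$.

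When $T_0<T$, the objective (18) and its linearized version agree near $(\hat v,\hat f)$. By convexity, $(\hat v,\hat f)$ then minimizes the linearized objective, contradicting (19). Thus, with probability at least $4/5$,
$$
|1_S'\hat v|=\sqrt s\,|\hat u|\ge\sqrt s\,u_0\ge cs\sqrt{\log p/n}. \qquad ∎
$$

### C.3 Completion of the proof

Let $B=t\,|1_S'\hat v|\,\|\varphi\|$. On the event of Lemma C.1,
$$
B^2\ge c\min(\Lambda,s)\,s\log p/n .
$$
For both signs, $\|x'\hat v\|\ge\|h'\hat v\|=B$. The two estimates of $g_0=0$ are $\hat f\mp t(1_S'\hat v)\varphi$. They are at distance $2B$ from each other, so at least one has norm at least $B$. For one of the two signs, both errors are therefore at least $B$ with probability at least $1/3$. ∎

## Appendix D Reference materials for proofs

**Theorem D.1** (Vershynin, 2018, Sections 2.6, 2.8, 4.2 and 4.4). *An average of $n$ independent centered variables with sub-exponential norms at most $B$ exceeds $CB(\sqrt{t/n}+t/n)$ in absolute value with probability at most $2e^{-t}$. For independent centered variables $\xi_i$ with sub-Gaussian norms at most $B$, $|\sum_i a_i\xi_i|$ exceeds $CB\|a\|_2\sqrt t$ with probability at most $2e^{-t}$. The unit sphere of $\mathbb R^m$ has a $1/4$-net of size at most $9^m$, and the norm of a bilinear form is at most twice its maximum over a pair of such nets.*

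**Theorem D.2** (Least squares over a variation class). *Let $\mathcal F$ be $\mathcal V$ or $2\mathcal V$. Consider $n$ i.i.d. observations with regression function $f\in\mathcal F$, whose errors are centered and have bounded sub-Gaussian norm given $z$. For $t\ge1$, the least squares estimator over $\mathcal F$ satisfies $\|\hat f-f\|^2\le C(r_n+t/n)$ with probability at least $1-Ce^{-t}$.*

The class $\mathcal F$ is bounded and convex, and its empirical $L_2$ entropy at radius $\epsilon$ is at most $C\epsilon^{-1/(k+1)}$ (Mammen and van de Geer, 1997). The bound in empirical norm is Theorem 9.1 of van de Geer (2000). Theorem 14.1 of Wainwright (2019) transfers it to the population norm.

**Theorem D.3** (Quotient property; Gluskin, 1989; Foucart and Rauhut, 2013, Section 11.3). *Let $G$ be an $n\times m$ standard Gaussian matrix with $2n\le m\le e^n$. With probability at least $1-e^{-cn}$, every $w\in\mathbb R^n$ equals $Gv$ for some $v$ with $\|v\|_1\le C\|w\|_2/\sqrt{\log(em/n)}$.*

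**Theorem D.4** (Classical lower bounds; Tsybakov, 2009, Section 2.6; Raskutti et al., 2011). *Let $z$ be uniform, $x\sim\mathcal N(0,I_p)$ and $\varepsilon\sim\mathcal N(0,1)$, all independent, with $n$ large and $p\ge\max(n,s^2)$. When $\beta^0=0$, every estimator of $g_0$ has squared error at least $cr_n$ with probability at least $1/4$, for some $g_0\in\mathcal V$. When $g_0=0$, every estimator of $\beta^0$ has squared error at least $cs\log p/n$ with probability at least $1/4$, for some $s$-sparse $\beta^0$.*
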